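# A short proof of the 1 − 1/e guarantee for request-fair caching networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Caching network; Fairness; Coverage function; Linear programming

## Abstract

We consider caching networks in which each request follows a fixed loop-free path and receives a utility of its caching gain rate. For α-fair utilities, Liu, Li, Ma, Ioannidis and Yeh approximate the best allocation within a factor of 1 − 1/e, measured relative to empty caches, using submodularity, continuous greedy and pipage rounding. We prove this guarantee without these tools. A telescoping sum moves the utility into the coefficients of a coverage function, after which one linear program and one sort per cache suffice. The resulting algorithm is deterministic, and the proof applies to every non-decreasing utility that is finite at zero. The same coverage inequality also yields their guarantee for stationary randomized strategies under α-fair utilities.

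## 1. Introduction

Caches along a request's path reduce the cost of serving it. An allocation that maximizes the total reduction may, however, give some requests very little. Liu et al. [1] address this by maximizing the sum of α-fair utilities of the *caching gain rates* of the requests.

Their main guarantee for this NP-hard problem is a 1 − 1/e approximation [1, Theorem 3]. Its proof establishes that the objective is submodular, invokes the analysis of continuous greedy with sampled gradients [4], and then invokes pipage rounding [5]. The linear programming approach, known for linear utilities [2,3], is used in [1] only for a randomized strategy, in which the utility is applied to the *expected* gain [1, Theorem 4].

We observe that a nonlinear utility is no obstacle to linear programming. Under an integral allocation, the gain of a request depends only on the position of its first cache hit. The utility can therefore be evaluated at each position in advance, and only these numbers enter the optimization. Our contributions are as follows:

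- We prove both inequalities of [1, Theorem 3], with no error term and no failure probability, for a simpler algorithm (Theorem 1). The utility need only be non-decreasing and finite at zero. If each path has at most $d$ caches before its server, the factor is $1-(1-1/d)^d>1-1/e$. The whole proof is Appendix A, and its only outside ingredient is the arithmetic–geometric mean inequality.
- We derive [1, Theorem 4] from one of the same lemmas, treating all $\alpha\ge0$ in a single chain of inequalities (Theorem 2). This streamlines the argument of [1] and adds no new idea to it.

Theorem 3 of [1] is phrased for the output of continuous greedy, whereas our Theorem 1 replaces that procedure. For completeness, we also analyze the procedure itself (Proposition 1). For it we prove the factor $1-1/e-\eta$ for every $\eta>0$, which is the form announced in the abstract of [1]. We claim the error-free factor only for our algorithm.

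Section 2 discusses related work, and Section 3 gives the model. Sections 4 and 5 treat the deterministic and randomized strategies. Section 6 covers continuous greedy and other fairness notions, and Section 7 concludes.

## 2. Related work

**Caching Gain Rate Optimization.** Shanmugam et al. [3] and Ioannidis and Yeh [2] handle linear utilities by a linear program and pipage rounding. These are the closest predecessors of our proof. For nonlinear objectives, Liu et al. [1] turn to continuous greedy. Mahdian et al. [9] and Özcan et al. [10] also use continuous greedy, with polynomial approximations in place of sampling.

**Submodularity and Approximation Algorithms.** Once submodularity is established, the algorithm of Calinescu et al. [4] could be replaced by non-oblivious local search [6,7] or by the recent Poisson process of Ganz Rozenman et al. [8]. These give the shortest alternative routes that we know of. Each still needs the submodularity proof and the analysis of an iterative process for general submodular functions. The Poisson process, for example, gives $(1-\eta)(1-1/e)$ in expectation. Our proof needs neither step.

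**Coverage Functions.** The individual techniques we use are known. Lemma 1 is the telescoping representation of a facility location function; see Karimi et al. [11, Section 4]. Lemma 2 is the inequality of Goemans and Williamson [12]. Its use for coverage problems, with the factor $1-(1-1/d)^d$, is due to Ageev and Sviridenko [5]; see [13,14] for generalizations.

Lemma 3 is the method of conditional expectations, applied to one cache at a time. Each of its steps is the best response that Avrachenkov et al. [15] compute for geographic caching. To our recollection, Xie et al. [16] use the same linearity to simplify pipage steps.

Our contribution is to recognize that the *fair* objective of [1] has this coverage form, and to assemble the resulting proof. We have not found this observation in the literature. All three lemmas are proved below.

## 3. Model

### 3.1. Caching network

We use the model of [1]. Let $V$ be the set of nodes and $\mathcal C$ the catalog of items. Node $v$ can store $c_v\in\{1,2,\dots\}$ items. The fractional and integral allocations are

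$$
\mathcal D_2=\Big\{Y\in[0,1]^{V\times\mathcal C}:\ \sum_{i\in\mathcal C}y_{vi}\le c_v\ \text{ for all }v\Big\},
\qquad
\mathcal D_1=\mathcal D_2\cap\{0,1\}^{V\times\mathcal C}.
$$

A request $r=(i,p)$ in the finite set $\mathcal R$ asks for item $i$ at rate $\lambda_r\ge0$. Its path $p=(p_1,\dots,p_{\ell_r+1})$ consists of distinct nodes and ends at a server of $i$. Sending the item from $p_{k+1}$ to $p_k$ costs $w_{rk}\ge0$.

For $1\le k\le\ell_r$, define

$$
q_{rk}(Y)=1-\prod_{j=1}^k(1-y_{p_ji}),
\qquad
b_{rk}(Y)=\min\Big\{1,\ \sum_{j=1}^k y_{p_ji}\Big\}.
\tag{1}
$$

For an integral allocation, $q_{rk}$ indicates whether one of $p_1,\dots,p_k$ stores $i$. The *caching gain* of $r$ is

$$
F_r(Y)=\sum_{k=1}^{\ell_r}w_{rk}\,q_{rk}(Y).
$$

Let $d=\max_r\ell_r$. We assume $d\ge1$, since otherwise all gains vanish, and we write

$$
\rho_d=1-(1-1/d)^d>1-1/e.
$$

### 3.2. Utility function and utility maximization

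Given a utility $U$, the objective is

$$
G(Y)=\sum_{r\in\mathcal R}U\big(\lambda_rF_r(Y)\big).
$$

We denote by $X^*$ a maximizer of $G$ over $\mathcal D_1$. The α-fair utilities of [1] are, for a constant $\epsilon\ge0$,

$$
U(z)=
\begin{cases}
z^{1-\alpha}/(1-\alpha), & 0\le\alpha<1,\\
\log(z+\epsilon), & \alpha=1,\\
(z+\epsilon)^{1-\alpha}/(1-\alpha), & \alpha>1.
\end{cases}
\tag{2}
$$

For $\alpha\ge1$, the deterministic guarantee of [1] involves $G(X)-G(\mathbf 0)$. It is therefore meaningful only when $\epsilon>0$.

## 4. Deterministic offline strategy

In this section, $U:[0,\infty)\to\mathbb R$ is any non-decreasing function.

### 4.1. Utility as coverage

A first hit at $p_k$ saves the cost $W_{rk}=\sum_{j=k}^{\ell_r}w_{rj}$. Set $W_{r,\ell_r+1}=0$. For $1\le k\le \ell_r$, define the weights

$$
a_{rk}=U(\lambda_rW_{rk})-U(\lambda_rW_{r,k+1})\ \ge 0,
\tag{3}
$$

and let

$$
K(Y)=\sum_{r,k}a_{rk}\,q_{rk}(Y),
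\qquad
\Lambda(Y)=\sum_{r,k}a_{rk}\,b_{rk}(Y).
$$

**Lemma 1.** *For every $X\in\{0,1\}^{V\times\mathcal C}$, we have $G(X)-G(\mathbf 0)=K(X)$.*

For example, take three caches, unit costs, unit rate and $U(z)=2\sqrt z$. The weights are $2\sqrt3-2\sqrt2$, $2\sqrt2-2$ and $2$. A first hit at $p_2$ collects the last two, which sum to $U(2)$.

### 4.2. Linear relaxation

**Lemma 2.** *On $[0,1]^{V\times\mathcal C}$, we have $\rho_d\,b_{rk}\le q_{rk}\le b_{rk}$ for all $r,k$.*

Since the weights are non-negative, maximizing $\Lambda$ over $\mathcal D_2$ is a linear program: maximize $\sum_{r,k}a_{rk}t_{rk}$ subject to $Y\in\mathcal D_2$, $t_{rk}\le1$ and $t_{rk}\le\sum_{j\le k}y_{p_ji}$.

### 4.3. Rounding by sorting

**Algorithm 1.**

1. Compute the weights (3) and a maximizer $\bar Y$ of $\Lambda$ over $\mathcal D_2$. Set $Y=\bar Y$.
2. For each node $v$ in turn, compute $g_i=\partial K/\partial y_{vi}$ at the current $Y$. Replace row $v$ of $Y$ by the indicator of the $\min\{c_v,|\mathcal C|\}$ items with the largest $g_i$.
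3. Return $\hat X=Y$.

**Lemma 3.** *The output satisfies $\hat X\in\mathcal D_1$ and $K(\hat X)\ge K(\bar Y)$.*

**Theorem 1.** *For every non-decreasing $U:[0,\infty)\to\mathbb R$, Algorithm 1 returns $\hat X\in\mathcal D_1$ with*

$$
G(\hat X)-G(\mathbf 0)\ \ge\ \rho_d\,\big(G(X^*)-G(\mathbf 0)\big).
$$

*In particular, for the utilities (2),*

$$
\begin{aligned}
G(\hat X)&\ge(1-1/e)\,G(X^*) &&\text{if }0\le\alpha<1,\\
G(\hat X)-G(\mathbf 0)&\ge(1-1/e)\big(G(X^*)-G(\mathbf 0)\big) &&\text{if }\alpha\ge1\text{ and }\epsilon>0.
\end{aligned}
$$

The last two bounds are (16a) and (16b) of [1]. Appendix A proves the three lemmas and the theorem.

**Time Complexity.** Let $M=\sum_r\ell_r$. The algorithm evaluates $U$ at most $M+|\mathcal R|$ times, solves one linear program with $|V||\mathcal C|+M$ variables, and sorts $|V|$ lists. Given rational weights, it runs in polynomial time.

Irrational weights may be approximated without losing the factor $1-1/e$. Caching the item of $r$ at $p_1$ is feasible, so $a_{\max}:=\max_{r,k}a_{rk}\le K(X^*)$. Suppose we use non-negative rational weights within $a_{\max}/(18dM)$ of the true ones. This changes $K$ by at most $K(X^*)/(18d)$ at every point. The chain (A.1) below holds for any non-negative weights and any feasible $X^*$, so we obtain the factor $\rho_d-1/(9d)$. This is at least $1-1/e$, because

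$$
(1-1/d)^d\le e^{-1-1/(2d)}\le e^{-1}-1/(9d).
$$

## 5. Stationary randomized strategy

Suppose that the nodes draw their contents independently of each other, with marginals $Y\in\mathcal D_2$. The expected gain of $r$ is then $F_r(Y)$, so $G(Y)$ is the total utility of the expected gain rates. The *L-method* of [1] maximizes the concave function

$$
H(Y)=\sum_rU\big(\lambda_rL_r(Y)\big),
\qquad\text{where}\quad
L_r(Y)=\sum_kw_{rk}\,b_{rk}(Y).
$$

**Theorem 2.** *Let $U$ be given by (2), with $\epsilon\ge0$ and the value $-\infty$ allowed. Let $Y^*$ and $Y^{**}$ maximize $G$ and $H$, respectively, over $\mathcal D_2$. For $0<\rho\le\rho_d$, put*

$$
\phi(t)=
\begin{cases}
\rho^{1-\alpha}\,t, & \alpha\ne1,\\
t+|\mathcal R|\log\rho, & \alpha=1.
\end{cases}
$$

*Then $G(Y^{**})\ge\phi(G(Y^*))\ge\phi(G(X^*))$.*

The choice $\rho=1-1/e$ gives (24) and (25) of [1]. The proof is in Appendix B.

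## 6. Extensions

**Continuous Greedy.** By Lemma 1, $K+G(\mathbf 0)$ is the multilinear extension of $G$. This allows a direct analysis of the procedure used in [1], which Theorems 1 and 2 do not need.

The procedure starts at $Y_0=\mathbf 0$ and takes $N$ steps $Y_{t+1}=Y_t+m_t/N$. The direction $m_t\in\mathcal D_2$ maximizes the inner product with an estimate of $\nabla K(Y_t)$. To form the estimate, one draws $T$ fresh matrices with independent Bernoulli entries of means $Y_t$. For each entry, one averages the change in $G$ when that entry is switched from 0 to 1. Finally, pipage rounding turns $Y_N$ into $\tilde X\in\mathcal D_1$.

**Proposition 1.** *Let $U:[0,\infty)\to\mathbb R$ be non-decreasing, let $n=|V||\mathcal C|$, and let $\eta,\beta\in(0,1)$. If $N\ge2n^2/\eta$ and $T\ge\frac12N^2\ln(2nN/\beta)$, then with probability at least $1-\beta$,*

$$
G(\tilde X)-G(\mathbf 0)\ge(1-1/e-\eta)\big(G(X^*)-G(\mathbf 0)\big).
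$$

The proof is in Appendix C.

**Content and User Fairness.** Section 6 of [1] describes variants, outside the statements of its Theorems 3 and 4, in which $U$ is applied to a sum of gain rates. Our proof of Theorem 2 carries over to them: sum the bounds of Lemma 2 within each group, and replace $|\mathcal R|$ by the number of groups. Our proof of Theorem 1 does not carry over, because Lemma 1 needs each utility to depend on a single first hit.

## 7. Conclusion

Under request fairness with fixed paths, a non-decreasing real-valued utility changes only the weights of a coverage problem. The 1 − 1/e guarantee then follows from a telescoping sum, the arithmetic–geometric mean inequality and sorting. It would be interesting to find an equally short deterministic argument for content and user fairness.

## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** Fix $r=(i,p)$. Let $p_h$ be the first of $p_1,\dots,p_{\ell_r}$ that stores $i$, with $h=\ell_r+1$ if there is none. Then $q_{rk}(X)$ equals 1 for $k\ge h$ and 0 for $k<h$. Hence $F_r(X)=W_{rh}$, and (3) telescopes:

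$$
\sum_ka_{rk}\,q_{rk}(X)=\sum_{k=h}^{\ell_r}a_{rk}=U\big(\lambda_rF_r(X)\big)-U(0).
$$

Summing over $r$ proves the claim. □

**Proof of Lemma 2.** Pad the $k$ variables in (1) with zeros to obtain $z_1,\dots,z_d\in[0,1]$, and let $s$ be their sum. Induction on the number of factors gives $\prod_j(1-z_j)\ge\max\{0,1-s\}$, which is the upper bound.

By the arithmetic–geometric mean inequality, $q_{rk}\ge1-(1-s/d)^d$. The right side is concave and non-decreasing in $s\in[0,d]$. It equals $0$ at $s=0$ and $\rho_d$ at $s=1$, so it is at least $\rho_d\min\{1,s\}$. □

**Proof of Lemma 3.** A path visits $v$ at most once, so each product in (1) contains at most one entry of row $v$. With the other rows fixed, we therefore have

$$
K(Y)=g_0+\sum_ig_i\,y_{vi},
$$

where the coefficients do not depend on row $v$ and $g_i\ge0$. Among rows in $[0,1]^{\mathcal C}$ with sum at most $c_v$, the one chosen in Step 2 maximizes this expression. Each replacement thus makes one row integral, preserves feasibility, and does not decrease $K$. □

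**Proof of Theorem 1.** Apply, in order, Lemma 3, Lemma 2, the optimality of $\bar Y$, and Lemma 2 again:

$$
K(\hat X)\ \ge\ K(\bar Y)\ \ge\ \rho_d\,\Lambda(\bar Y)\ \ge\ \rho_d\,\Lambda(X^*)\ \ge\ \rho_d\,K(X^*).
\tag{A.1}
$$

By Lemma 1, this is the first claim. The other two follow because $\rho_d>1-1/e$, $K(X^*)\ge0$, and $G(\mathbf 0)=0$ when $\alpha<1$. □

## Appendix B. Proof of Theorem 2

Lemma 2 gives $\rho L_r\le F_r\le L_r$. Since $\rho z+\epsilon\ge\rho(z+\epsilon)$, the utilities (2) satisfy $U(\rho z)\ge\rho^{1-\alpha}U(z)$ for $\alpha\ne1$, and $U(\rho z)\ge U(z)+\log\rho$ for $\alpha=1$. Both $U$ and $\phi$ are non-decreasing, so

$$
G(Y^{**})\ge\sum_rU\big(\rho\lambda_rL_r(Y^{**})\big)\ge\phi\big(H(Y^{**})\big)\ge\phi\big(H(Y^*)\big)\ge\phi\big(G(Y^*)\big)\ge\phi\big(G(X^*)\big).
$$

The last step uses $\mathcal D_1\subseteq\mathcal D_2$. □

## Appendix C. Proof of Proposition 1

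Let $A=K(X^*)$. We may assume $A>0$, since $K\ge0$. The terms of $K$ that contain $y_{vi}$ have total weight at most $A$, because storing only $i$ at $v$ is feasible. Hence, on the unit cube, the first partial derivatives of $K$ lie in $[0,A]$ and the second ones lie in $[-A,0]$. All iterates lie in $\mathcal D_2$, as convex combinations of $\mathbf 0$ and the directions $m_t$.

By Lemma 1 and multilinearity, each sampled difference lies in $[0,A]$, and its mean given $Y_t$ is the corresponding partial derivative at $Y_t$. Hoeffding's inequality [17] states that an average of $T$ independent $[0,A]$-valued variables differs from its mean by more than $\delta A$ with probability at most $2e^{-2T\delta^2}$. Take $\delta=1/N$ and apply a union bound. With probability at least $1-\beta$, all $nN$ estimates are within $A/N$ of their means. We assume this event from now on.

A term with $q_{rk}(X^*)=1$ contributes at least $a_{rk}(1-q_{rk}(Y))$ to $\langle X^*,\nabla K(Y)\rangle$, and every other term contributes a non-negative amount. Thus $\langle X^*,\nabla K(Y)\rangle\ge A-K(Y)$. By the choice of $m_t$ and the bound $\|m_t-X^*\|_1\le n$,

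$$
\langle m_t,\nabla K(Y_t)\rangle\ge A-K(Y_t)-nA/N.
$$

The second-order Taylor remainder of one step is at most $n^2A/(2N^2)$ in absolute value. Therefore

$$
A-K(Y_{t+1})\le(1-1/N)\big(A-K(Y_t)\big)+2n^2A/N^2.
$$

Iterating from $K(Y_0)=0$ gives $K(Y_N)\ge(1-1/e-\eta)A$.

A pipage step shifts mass between two fractional entries of one row, moving to the better endpoint of the feasible segment. Since $K$ is affine in that row, the step does not decrease $K$. If a single fractional entry remains in row $v$, it can be raised to 1, because $c_v$ is an integer and $K$ is non-decreasing. Hence $K(\tilde X)\ge K(Y_N)$, and Lemma 1 completes the proof. □
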